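# The Price of Triangularity in the Implicit Reparameterization Trick with Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's lemma yields two kinds of gradient identities for mixtures: Bonnet-type identities and the implicit reparameterization trick. The implicit trick solves a triangular system, and existing derivations assume that its estimator is integrable. We show that, for finite Gaussian mixtures, integrability always holds but no higher moment can be guaranteed. We compute the exact tail exponent of the estimator for generic covariances. We then find how far the covariances must be from the identity before the $p$-th moment can be infinite, with a sharp constant for every $p>1$. For example, two centered Gaussians in $\mathbb R^d$ can give infinite variance when all covariance eigenvalues lie within $(\pi^2/4+o(1))/\log d$ of one, and $\pi^2/4$ cannot be lowered. With an unrestricted number of components, the threshold has order $d^{-1/2}$. Every triangular identity fails on these examples, while Bonnet's estimator is bounded.

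## 1 Introduction

The reparameterization trick estimates the gradient of $\mathbb E_q[h(z)]$ from values of $\nabla h$. Lin, Khan and Schmidt (2019) derive two versions of it for mixtures from Stein's lemma. The first extends the theorems of Bonnet and Price to Gaussian variance-mean mixtures with full covariance. The second is the implicit trick (Graves, 2016; Figurnov et al., 2018), whose Jacobian is triangular and therefore cheap to invert. Theorem 8 of Lin et al. proves the implicit identity in two variables under weak smoothness assumptions, and they note that it extends to more variables. The expectations involved are assumed to exist. Monte Carlo methods usually need more, namely a finite variance. One might expect this to be automatic for a few Gaussians with the same mean and almost the same covariance.

We show that it is not, and we locate the point of failure. First, we attach a number $\gamma\in[0,1)$ to the covariances of a mixture. The implicit estimator has every moment of order below $1/\gamma$, and generically none above (Theorem 1). Second, we consider $K$ components with $e^{-\varepsilon}I\preceq\Sigma_i\preceq e^{\varepsilon}I$. As $d/K\to\infty$, the threshold for an infinite $p$-th moment is
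$$
\varepsilon=(1+o(1))\,\frac{\pi}{\log(d/K)}\,\arccos\Big(1-\frac2K\big(1-\sqrt{1-1/p}\,\big)\Big)
$$
(Theorem 2). The examples include exponential families of the form treated by Lin et al. Finally, we show that triangularity is the cause. No triangular identity does better than the implicit trick, whereas a non-triangular identity with all moments always exists.

## 2 Related Works

Graves (2016) differentiates the transform of Rosenblatt (1952) to obtain gradients for mixture weights. He works out diagonal covariances and leaves the general case open. Figurnov et al. (2018) give the general formula. Jankowiak and Obermeyer (2018) and Jankowiak and Karaletsos (2019) treat gradient identities as solutions of a transport equation, construct other solutions, and compare variances numerically.

The closest negative result is due to Younis and Sudderth (2023). They point out that the implicit estimator can have infinite variance for components with disjoint compact supports, and that it is unstable for widely separated Gaussians. Salmona et al. (2022) and Tam et al. (2026) prove that a low-probability valley between separated modes forces large derivatives in every transport map from a Gaussian. These obstructions rely on separated modes. Ours occurs when all means coincide, and it is specific to triangular identities. The growth of pathwise gradients along long chains of computation is also well documented (Parmas et al., 2018). We know of no earlier tail exponent or infinite-variance threshold for the implicit trick on Gaussian mixtures.

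The logarithm in our threshold comes from triangular truncation of matrices. Its logarithmic norm and the role of the Hilbert matrix go back to Kwapień and Pełczyński (1970). The constant $1/\pi$ is due to Angelos et al. (1992), and Edelman and Mascarenhas (1995) find the same logarithm in the perturbation of Cholesky factors. Lemma 7 adapts these classical estimates, and our construction uses their standard extremal matrix.

## 3 Triangular Identities

We consider the mixture
$$
q(z|\lambda)=\sum_{i=1}^K w_i\,q_i(z),\qquad q_i=\mathcal N(\mu_i,\Sigma_i),\qquad z\in\mathbb R^d .
$$
The parameters $w_i>0$, $\mu_i$ and $\Sigma_i\succ0$ are smooth functions of a scalar $\lambda$, and derivatives are taken at a fixed value of $\lambda$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $\psi_k$ be the conditional CDF of $z_k$ given $z_{1:k-1}$, and let $\Psi=(\psi_1,\dots,\psi_d)$. The implicit trick uses the estimator $v(z)^T\nabla h(z)$, where
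$$
v=-[\nabla_z\Psi]^{-1}\partial_\lambda\Psi. \tag{1}
$$
If $\mathbb E_q|v|^p=\infty$, the estimator has an infinite $p$-th moment for every linear $h$ outside a proper subspace. We therefore study $v$ itself. The next definition also allows auxiliary randomness.

**Definition 1.** A *first-order identity* is a pair of random vectors $(Z,V)$ such that $Z\sim q$, $\mathbb E|V|<\infty$, and
$$
\partial_\lambda\mathbb E_q[h]=\mathbb E[V^T\nabla h(Z)] \tag{2}
$$
for every smooth Lipschitz $h$. It is *triangular* if each $\mathbb E[V_k|Z]$ depends only on $Z_{1:k}$.

**Lemma 1 (Uniqueness).** The pair $(Z,v(Z))$ is a triangular identity. Every triangular identity satisfies $\mathbb E[V|Z]=v(Z)$, and hence $\mathbb E|V_k|^p\ge\mathbb E_q|v_k|^p$ for all $k$ and all $p\ge1$.

A lower bound for $v$ thus applies to all triangular identities. Without triangularity there is no obstruction.

**Lemma 2 (Light-tailed Identity).** There is a first-order identity with $|V|\le C(1+|Z|)$ for some finite constant $C$.

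Both lemmas are proved in Appendix A. Our lower bounds use two parameterizations.

- A **logit** multiplies one weight $w_{i_0}$ by $e^\lambda$ and renormalizes the weights.
- The **tilt** is $q(z|\lambda)\propto e^{\lambda z_1}q(z|0)$. Its means are $\mu_i+\lambda\Sigma_ie_1$, and its weights are proportional to $w_i\exp(\lambda\mu_{i1}+\lambda^2(\Sigma_i)_{11}/2)$.

Under the tilt, $q(z_1|\lambda)$ is a natural exponential family and the later conditionals do not depend on $\lambda$. It is therefore an exponential-family chain as in Section 7.2 of Lin et al. (2019).

## 4 Tails for Gaussian Mixtures

Let $A_i$ be the inverse Cholesky factor of $\Sigma_i$. It is lower triangular with positive diagonal, and $A_i^TA_i=\Sigma_i^{-1}$. Write $s_\pm=\max(\pm s,0)$. We define the following functions of $z$, with $S_0^i=m_0=0$:
$$
x^i=A_iz,\qquad S^i_k=\sum_{j\le k}(x^i_j)^2,\qquad m_k=\min_iS^i_k,
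$$
$$
L_k^\pm=\min_i\big\{S^i_{k-1}+(x^i_k)_\pm^2\big\},\qquad g_k=m_k-\max(L_k^+,L_k^-),\qquad G=\sum_{k=1}^dg_k .
$$
Informally, $g_k$ is the depth of a valley at $z_k$ in the conditional density of the $k$-th coordinate.

**Definition 2.** The *valley index* of $(\Sigma_1,\dots,\Sigma_K)$ is
$$
\gamma=\max_{z\ne0}\frac{G(z)}{m_d(z)} .
$$

**Lemma 3.**

(a) If $g_k>0$, there are components $a,b$ with $x_k^a\ge\sqrt{g_k}$, $\;x_k^b\le-\sqrt{g_k}$, and $S^a_{k-1},S^b_{k-1}\le m_k-g_k$.

(b) We have $g_k\ge0$ and $0\le\gamma<1$. The index is continuous in the covariances. It is unchanged by $\Sigma_i\mapsto M\Sigma_iM^T$ for any invertible lower-triangular $M$.

**Definition 3.** The covariances are *generic* if the numbers $(\Sigma_i)_{11}$ are distinct and, for each $k\ge2$, no two of the matrices $A_i$ have proportional $k$-th rows.

The second condition says that the components have distinct regression vectors of $z_k$ on $z_{1:k-1}$. Generic covariances form an open dense set.

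**Theorem 1 (Tail Exponent).**

(a) For every mixture and every parameterization, $\mathbb E_q|v|^p<\infty$ whenever $p>0$ and $p\gamma<1$.

(b) Suppose the covariances are generic, $\gamma>0$, and $\lambda$ is a logit or the tilt. Then, for any weights and means,
$$
\mathbb P_q(|v|>R)=R^{-1/\gamma+o(1)}\qquad(R\to\infty).
$$
In particular, $\mathbb E_q|v|^p=\infty$ whenever $p\gamma>1$.

The idea is that forward substitution in (1) gains a factor of about $e^{g_k/2}$ at step $k$, while the density is about $e^{-m_d/2}$. The main work is to show that no cancellation occurs between successive valleys. Appendix B contains the proofs.

**Example 1.1.** Suppose the covariances are all diagonal, or all proportional to one matrix. The second case covers variance-mean mixtures with a finitely supported mixing law. The sign of $x_k^i$ then does not depend on $i$. Hence $\gamma=0$ by Lemma 3(a), and all moments are finite.

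**Example 1.2.** Take two bivariate Gaussians with unit variances and correlations $\pm r$, where $0<r<1$. Then
$$
G=\frac{(r|z_1|-|z_2|)_+^2}{1-r^2},\qquad m_2=z_1^2+\frac{(r|z_1|-|z_2|)^2}{1-r^2},
$$
so $\gamma=r^2$. If $r>1/\sqrt2$, all sufficiently close generic covariances give infinite variance. This happens already in the bivariate setting of Theorem 8 of Lin et al. (2019).

## 5 Thresholds for Nearly Isotropic Components

Example 1.2 uses one deep valley. In high dimension, many shallow valleys can have the same effect.

Call $\max_i\|\log\Sigma_i\|$ the *spread* of a mixture. Let $\varepsilon_p(d,K)$ be the infimum of the spread over all $K$-component mixtures in $\mathbb R^d$ that have a parameterization with $\mathbb E_q|v|^p=\infty$. For $K\ge2$ and $0<\varphi<\pi/2$, define $\theta_K(\varphi)\in(0,\pi/2)$ by either of the equivalent relations
$$
\cos\theta_K(\varphi)=1-\tfrac2K(1-\cos\varphi),\qquad \sin\frac{\theta_K(\varphi)}2=\sqrt{\frac2K}\,\sin\frac\varphi2 . \tag{3}
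$$

**Lemma 4 (Construction).** Let $N\ge3$ and $d\ge2KN$. There are $K$ covariances with spread at most $\pi\theta_K(\varphi)/\log N$ and
$$
\gamma\ge\sin^2\varphi-\frac C{\log N},
$$
where $C$ is an absolute constant.

The next theorem shows that this construction is asymptotically optimal.

**Theorem 2 (Sharp Threshold).** Fix $p>1$ and let $\varphi=\arcsin(p^{-1/2})$.

(a) As $d/K\to\infty$, uniformly in $K\ge2$,
$$
\varepsilon_p(d,K)=(1+o(1))\,\frac{\pi\,\theta_K(\varphi)}{\log(d/K)} .
$$
In particular, $\varepsilon_2(d,2)\sim\pi^2/(4\log d)$.

(b) As $d\to\infty$, we have $\inf_K\varepsilon_p(d,K)=\Theta(d^{-1/2})$.

The examples giving the upper bounds work with arbitrary weights and means, both for every logit and for the tilt.

Appendix C contains the proofs. We can now compare the two kinds of identities on a single family.

**Corollary 2.1 (Bonnet versus Implicit).** For every $p>1$ and $\varepsilon>0$, there is a mixture $\frac12\mathcal N(0,\Sigma_1)+\frac12\mathcal N(0,\Sigma_2)$ of spread at most $\varepsilon$ whose tilt has the following properties at $\lambda=0$.

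- For some coordinate function $h(z)=z_k$, every triangular identity gives an estimator with infinite $p$-th moment.
- Bonnet's theorem gives an identity with $|V|\le e^\varepsilon$.

The first claim follows from Theorem 2 and Lemma 1. For the second, the weights have zero derivative at $\lambda=0$. We may therefore sample the component $i$ together with $Z$ and take $V=\Sigma_ie_1$.

Reordering the coordinates does not improve the worst case once the components may share a common shape.

**Corollary 2.2 (Every Ordering).** Theorem 2 remains true, for logits, after the following two changes are made together. The spread is replaced by $\inf_{\Sigma_0\succ0}\max_i\|\log(\Sigma_0^{-1/2}\Sigma_i\Sigma_0^{-1/2})\|$, and the moment is required to be infinite in all $d!$ coordinate orders.

These results concern the far tail. They do not determine the sample size at which it becomes visible, and they leave open the endpoint $p\gamma=1$.

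## Appendix A. Triangular and Non-triangular Identities

### A.1 Proof of Lemma 1

The map $\Psi(\cdot,\lambda)$ is a diffeomorphism onto $(0,1)^d$ that sends $q$ to the uniform law. For compactly supported smooth $h$, differentiating $\int h(\Psi^{-1}(u,\lambda))\,du$ gives (2) with $V=v(Z)$.

Lemma 3 and Theorem 1(a), which are proved independently below, give $\mathbb E_q|v|<\infty$. For smooth Lipschitz $h$, apply (2) to $h(z)\chi(z/R)$, where $\chi$ is a smooth cutoff equal to one near the origin. The gradients of these functions are uniformly bounded for $R\ge1$, and $(1+|z|)\partial_\lambda q$ is integrable. Letting $R\to\infty$ gives (2) for $h$. The triangular form of (1) shows that $v_k$ depends only on $z_{1:k}$.

Given another triangular identity, put $f(Z)=\mathbb E[V|Z]-v(Z)$. Then $\mathbb E_q[f^T\nabla h]=0$. Suppose $f_1=\dots=f_{k-1}=0$. Testing with compactly supported smooth functions of $z_{1:k}$ shows that $q(z_{1:k})f_k(z_{1:k})$ has zero distributional derivative in $z_k$. This function is integrable, so it vanishes. By induction $f=0$, and Jensen's inequality gives the moment bound. $\square$

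### A.2 Proof of Lemma 2

A smooth path of Gaussian densities $n_s=\mathcal N(\mu_s,\Sigma_s)$ satisfies
$$
\partial_sn_s=-\operatorname{div}(n_su_s),\qquad u_s(z)=\dot\mu_s+\tfrac12\dot\Sigma_s\Sigma_s^{-1}(z-\mu_s). \tag{4}
$$
This is Bonnet's theorem combined with the first-order form of Price's theorem. Following Jankowiak and Karaletsos (2019), we reduce the change of weights to differences of components:
$$
\partial_\lambda q=\sum_iw_i\,\partial_\lambda q_i+\sum_i(\partial_\lambda w_i)(q_i-q_1).
$$
Equation (4) applies directly to the first sum. For the second, integrate (4) along the Gaussian path $n_s\propto q_1^{1-s}q_i^s$, $0\le s\le1$. On this path, $n_s\le C\max(q_1,q_i)\le C'q$.

Altogether, $\partial_\lambda q=-\operatorname{div}(qf)$ for a field with $|f(z)|\le C''(1+|z|)$. Integration by parts gives (2) with $V=f(Z)$. $\square$

## Appendix B. Tails for Gaussian Mixtures

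### B.1 Proof of Lemma 3

(a) Let $a$ attain $L_k^-$. Since $L_k^-<m_k\le S_k^a$, we must have $x_k^a>0$. Hence $S^a_{k-1}=L_k^-\le m_k-g_k$ and $(x_k^a)^2=S_k^a-S_{k-1}^a\ge g_k$. The same argument applies to a component $b$ attaining $L_k^+$.

(b) Since $m_{k-1}\le L_k^\pm\le m_k$, we have $0\le g_k\le m_k-m_{k-1}$. At the first nonzero coordinate of $z$, all $x_k^i$ have the same sign, so $g_k=0<m_k-m_{k-1}$ by (a). Thus $G(z)<m_d(z)$.

The ratio $G/m_d$ is invariant under scaling of $z$ and jointly continuous in $z\ne0$ and the covariances. Compactness of the sphere gives $\gamma<1$ and the continuity of $\gamma$.

Finally, let $Q$ be the diagonal matrix of the signs of $M_{kk}$. The inverse Cholesky factor of $M\Sigma_iM^T$ is $QA_iM^{-1}$, which maps $Mz$ to $Qx^i$. These sign changes only exchange $L_k^+$ and $L_k^-$, so $\gamma$ is unchanged. $\square$

### B.2 Proof of Theorem 1(a)

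Constants in this appendix may depend on the mixture and its parameterization. Let $\Phi$ be the standard normal CDF, and define
$$
F_k^\pm=\sum_iw_i\,q_i(z_{1:k-1})\,\Phi\big(\mp[A_i(z-\mu_i)]_k\big),\qquad
\Lambda_k=\log\frac{F_k^-}{F_k^+}=\log\frac{\psi_k}{1-\psi_k}.
$$
Equation (1) is equivalent to
$$
\partial_\lambda\Lambda_k+\sum_{j\le k}v_j\,\partial_j\Lambda_k=0\qquad(1\le k\le d). \tag{5}
$$
The standard bounds on Mills' ratio give
$$
\log\Phi(-s)=-\tfrac12s_+^2+O(1+|s|),\qquad \tfrac d{ds}\log\Phi(-s)=-s_++O(1). \tag{6}
$$
Consequently,
$$
\log F_k^\pm=-\tfrac12L_k^\pm+O(1+|z|),\qquad \log q(z_{1:k})=-\tfrac12m_k+O(1+|z|). \tag{7}
$$
Since $\partial_kF_k^\pm=\mp q(z_{1:k})$, we obtain
$$
\partial_k\Lambda_k=q(z_{1:k})\Big(\frac1{F_k^-}+\frac1{F_k^+}\Big)=\exp\big(-\tfrac12g_k+O(1+|z|)\big). \tag{8}
$$

A logarithmic derivative of $F_k^\pm$ is a convex combination of the logarithmic derivatives of its summands. By (6), every first derivative of $\Lambda_k$ in $z$ or $\lambda$ is therefore $O(1+|z|^2)$. Cramer's rule and (8) give
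$$
|v(z)|\le\exp\big(\tfrac12G(z)+O(1+|z|)\big).
$$
Thus $|v|^pq\le\exp(-\frac12(1-p\gamma)m_d+O(1+|z|))$. This is integrable when $p\gamma<1$, because $m_d\ge c|z|^2$ for some $c>0$. $\square$

### B.3 Absence of Cancellation

We first study the recursion that (5) obeys in the limit between two valleys. Assume that $K\ge2$ and that the covariances are generic. For $\zeta,y\in\mathbb R^d$ and constants $c_1,\dots,c_K$, set
$$
Y^i_n=y^T\nabla S_n^i(\zeta)-c_i=2\sum_{k\le n}x_k^i(\zeta)\,x_k^i(y)-c_i .
$$
A *run* consists of a starting index $j$, component labels $a_j,\dots,a_d$, and one of two initial conditions:

- **Type I.** All $c_i=0$, and $y_{1:j}=(0,\dots,0,1)$.
- **Type II.** Here $j=1$, $c_i=\mathbf 1\{i=i_0\}-w_{i_0}$, and $y_1$ is determined by $Y_1^{a_1}=0$.

For $n>j$, the coordinate $y_n$ is determined by
$$
Y_n^{a_n}=Y_{n-1}^{a_{n-1}}. \tag{9}
$$
Put $D_n^i=Y_n^i-Y_n^{a_n}$. Both $y_n$ and $D_n^i$ are rational functions of $\zeta_{1:n}$, defined wherever all $x_k^i(\zeta)$ are nonzero.

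**Lemma 5.** In every run, $D_n^b\not\equiv0$ for $j\le n\le d$ and $b\ne a_n$.

*Proof.* Write $a=a_n$. We use induction on $n$, starting from $n=j$.

For type I,
$$
D_j^b=2(A_b)_{jj}\,x_j^b(\zeta)-2(A_a)_{jj}\,x_j^a(\zeta).
$$
If $j\ge2$, this is nonzero because the two rows are not proportional. If $j=1$, it is nonzero because $(\Sigma_a)_{11}\ne(\Sigma_b)_{11}$.

For type II, $D_1^b=c_a(\Sigma_a)_{11}/(\Sigma_b)_{11}-c_b$. The numbers $c_a,c_b$ are nonzero, and they are either equal or of opposite signs. In both cases $D_1^b\ne0$.

Now let $n>j$. By genericity, $x_n^b=\kappa x_n^a+\ell$, where $\kappa>0$ and $\ell$ is a nonzero linear form in the first $n-1$ coordinates. Put $s=x_n^a(\zeta)$. Equation (9) reads $2s\,x_n^a(y)=-D^a_{n-1}$. Hence
$$
D_n^b=D_{n-1}^b+\big(\kappa s+\ell(\zeta)\big)\Big(2\ell(y)-\frac{\kappa D^a_{n-1}}s\Big).
$$
Take $(\zeta_{1:n-1},s)$ as independent variables. The only dependence on $s$ is the one displayed.

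Suppose $D_n^b\equiv0$. The coefficient of $s$ gives $\ell(y)\equiv0$, and the coefficient of $1/s$ gives $D^a_{n-1}\equiv0$. It follows that $D^b_{n-1}\equiv0$ as well. At least one of $a,b$ differs from $a_{n-1}$, so this contradicts the induction hypothesis. $\square$

### B.4 Proof of Theorem 1(b)

Part (a) and Markov's inequality give the upper bound on the tail. For the lower bound, choose $\zeta$ with the following properties:

- every $x_k^i(\zeta)$ is nonzero;
- the $Kd$ numbers $S_k^i(\zeta)$, $k\ge1$, are distinct;
- none of the finitely many functions in Lemma 5 vanishes at $\zeta$.

The quadratic forms $S_k^i$ are distinct. Indeed, for different $k$ they involve different variables, and for equal $k$ equality would force equal values of $(\Sigma_i)_{11}$. The admissible $\zeta$ are therefore dense.

Let $t\to\infty$. All limits and bounds below are uniform over $|z-t\zeta|\le1$. Let $a_k$ be the unique minimizer of $S_k^i(\zeta)$.

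**Step 1: limits of the coefficients in (5).** Put $f=S^i_{k-1}+(x_k^i)^2_\pm$. By (6), the $i$-th summand of $F_k^\pm(z)$ has logarithm $-\frac12t^2f(\zeta)+O(t)$ and logarithmic gradient $-\frac12t\nabla f(\zeta)+O(1)$. Only the summands attaining $L_k^\pm(\zeta)$ thus contribute in the limit.

Fix $k\ge2$, and let $\sigma_k$ be the sign of $x_k^{a_{k-1}}(\zeta)$. The minimum $L_k^{-\sigma_k}(\zeta)$ is attained only by $a_{k-1}$, and its value is $m_{k-1}(\zeta)$. The minimum $L_k^{\sigma_k}(\zeta)$ is attained by a unique component $b_k$. Its value is $S_n^{b_k}(\zeta)$ with $n\in\{k-1,k\}$.

- If $n=k$, then $b_k=a_k$ and $g_k(\zeta)=0$. We call $k$ a *plain step*.
- If $n=k-1$, then $b_k\ne a_{k-1}$ and $g_k(\zeta)>0$. We call $k$ a *valley step*.

Since $\sigma_k\Lambda_k=\log F_k^{-\sigma_k}-\log F_k^{\sigma_k}$, in both cases
$$
\frac{2\sigma_k}t\nabla\Lambda_k(z)\to\nabla\big(S_n^{b_k}-S_{k-1}^{a_{k-1}}\big)(\zeta). \tag{10}
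$$

**Step 2: the induction claim.** For each $k$, we claim there are a nonzero scale $\rho=\rho(z,t)$ and a run, starting at some $j\le k$ with labels $a_j,\dots,a_d$, such that
$$
\frac{v_{1:k}(z)}\rho\to y_{1:k},\qquad |\rho|\ge\exp\Big(\frac{t^2}2\sum_{l\le k}g_l(\zeta)-O(t)\Big), \tag{11}
$$
$$
\frac{2\sigma_l}{t\rho}\,\partial_\lambda\Lambda_l(z)\to c_{a_{l-1}}-c_{b_l}\qquad(l>k). \tag{12}
$$
Here $y$ and $c$ belong to the run, evaluated at $\zeta$.

**Step 3: the first coordinate.** Note that $g_1\equiv0$.

For a logit, take the type II run and $\rho=2/t$. The $i$-th summand of $F_l^\pm$ has logarithmic $\lambda$-derivative $c_i$, which gives (12). Let $\sigma_1$ be the sign of $\zeta_1$. The summands of $F_1^{-\sigma_1}$ tend to $w_i$, while component $a_1$ dominates $F_1^{\sigma_1}$. Since $\sum_iw_ic_i=0$,
$$
\sigma_1\partial_\lambda\Lambda_1\to-c_{a_1},\qquad \frac{2\sigma_1}t\partial_1\Lambda_1\to\partial_1S_1^{a_1}(\zeta)\ne0 .
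$$
Equation (5) now gives $v_1/\rho\to y_1$.

For the tilt, take the type I run with $j=1$, and let $\rho=v_1$. Here $\partial_\lambda\Lambda_l=0$ for $l\ge2$, so (12) holds. Moreover,
$$
|\partial_\lambda\Lambda_1|=\mathbb E[Z_1|Z_1>z_1]-\mathbb E[Z_1|Z_1\le z_1]\ge|z_1-\mathbb EZ_1|\ge1
$$
for large $t$. By (8), $|\rho|\ge e^{-O(t)}$.

**Step 4: from $k-1$ to $k$.** Multiply the $k$-th equation of (5) by $2\sigma_k/(t\rho)$, and use (10)–(12).

At a plain step, the coefficient of $v_k/\rho$ tends to $\partial_kS_k^{a_k}(\zeta)\ne0$. The limiting equation is (9). Hence $v_k/\rho\to y_k$, and we keep the same run and scale.

At a valley step, the sum of all terms other than the one containing $v_k$ tends to $D_{k-1}^{b_k}(\zeta)\ne0$. Since $g_k(z)=t^2g_k(\zeta)+O(t)$, equation (8) gives
$$
|v_k|=|\rho|\exp\big(\tfrac12t^2g_k(\zeta)+O(t)\big).
$$
In particular, $\rho/v_k\to0$. So (11) and (12) hold with the new scale $v_k$ and a type I run starting at $k$. This proves the claim.

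**Step 5: the tail.** Every run has $y\ne0$. Hence (11) gives
$$
|v(z)|\ge\exp\big(\tfrac12t^2G(\zeta)-O(t)\big)
$$
on the unit ball around $t\zeta$. By (7), this ball has probability at least $\exp(-\frac12t^2m_d(\zeta)-O(t))$. If $G(\zeta)>0$, it follows that
$$
\liminf_{R\to\infty}\frac{\log\mathbb P_q(|v|>R)}{\log R}\ge-\frac{m_d(\zeta)}{G(\zeta)} .
$$
Letting admissible $\zeta$ approach a maximizer in Definition 2 completes the proof. $\square$

## Appendix C. Thresholds for Nearly Isotropic Components

We write $\iota$ for the imaginary unit.

### C.1 Proof of Lemma 4

Appending independent standard normal coordinates to every component cannot decrease $\gamma$, as we may set the new coordinates of $z$ to zero. So assume $d=2KN$, and write $\theta=\theta_K(\varphi)$.

**The covariances.** Split the coordinates of $\mathbb R^{2K}$ into $K$ consecutive pairs. Let $u_0$ equal $(1,0)/\sqrt K$ on every pair. Obtain $f_i$ from $u_0$ by replacing

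- pair $i$ with $(\cos\varphi,\sin\varphi)/\sqrt K$, and
- pair $i+1$, taken modulo $K$, with $(\cos\varphi,-\sin\varphi)/\sqrt K$.

Then $|f_i|=1$ and $f_i^Tu_0=\cos\theta$. Hence $f_i=\cos\theta\,u_0+\sin\theta\,u_i$ for a unit vector $u_i\perp u_0$. Put $J_i=u_iu_0^T-u_0u_i^T$. It has norm one, with $J_iu_0=u_i$ and $J_iu_i=-u_0$.

Let $H$ be the $N\times N$ matrix with $H_{nl}=1/(n-l)$ for $n>l$ and zero otherwise. Define
$$
\delta=\frac\theta{\log N},\qquad A_i=\exp(\delta H\otimes J_i),\qquad\Sigma_i=(A_i^TA_i)^{-1}.
$$
The matrix $H\otimes J_i$ is strictly block lower triangular. So $A_i$ is unit lower triangular, and it is the inverse Cholesky factor of $\Sigma_i$.

**The spread.** The matrix $H-H^T$ is Toeplitz with symbol $\iota(\pi-s)$ on $(0,2\pi)$. Thus $\|H-H^T\|\le\pi$, which is Hilbert's inequality. The symmetric part of $H\otimes J_i$ is $\frac12(H-H^T)\otimes J_i$. The bound $\|e^X\|\le e^{\|X+X^*\|/2}$ gives $\|A_i^{\pm1}\|\le e^{\pi\delta/2}$. The spread is therefore at most $\pi\delta$.

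**The test point.** Take $z=\mathbf 1\otimes u_0$ and $\omega=e^{\iota\delta H}\mathbf 1\in\mathbb C^N$. Expanding the exponential shows that the $n$-th block of $A_iz$ is
$$
(\operatorname{Re}\omega_n)u_0+(\operatorname{Im}\omega_n)u_i=\alpha_nu_0+\beta_nf_i, \tag{13}
$$
where $\beta_n=\operatorname{Im}\omega_n/\sin\theta$ and $\alpha_n=\operatorname{Re}\omega_n-\beta_n\cos\theta$.

We have $\log n\le(H\mathbf 1)_n\le1+\log n$. Hence
$$
|(H-\log N\cdot I)\mathbf 1|^2\le\sum_{n=1}^N\big(1+\log^2(N/n)\big)\le3N .
$$
Hilbert's inequality also gives $\|e^{\iota sH}\|\le e^{\pi s/2}$ for $s\ge0$. Integrating the derivative of $e^{\iota(\delta-s)\log N}e^{\iota sH}\mathbf 1$ over $0\le s\le\delta$ yields
$$
|\omega-e^{\iota\theta}\mathbf 1|\le\delta e^{\pi\delta/2}\sqrt{3N}.
$$
Since $\sin\theta\ge2\theta/\pi$, we obtain, with absolute constants,
$$
|\alpha|+|\beta-\mathbf 1|=O\Big(\frac{\sqrt N}{\log N}\Big),\qquad m_d(z)=|\omega|^2=N\Big(1+O\Big(\frac1{\log N}\Big)\Big). \tag{14}
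$$

**The valleys.** The block (13) has norm $|\omega_n|$ for every $i$. So all $S_k^i$ agree at the end of each block.

Within block $n$, an unmodified pair has squared norm $(\alpha_n+\beta_n)^2/K$. A modified pair differs from this by $-2\alpha_n\beta_n(1-\cos\varphi)/K$. Each component has two modified pairs. If $k$ is the second coordinate of a pair, it follows that
$$
\max_iS_k^i-m_k\le4|\alpha_n\beta_n|/K .
$$
At this coordinate, two components have $x_k^i=\pm\beta_n\sin\varphi/\sqrt K$. Using them in the definition of $L_k^\pm$ gives
$$
\max(L_k^+,L_k^-)\le\max_iS_k^i-\beta_n^2\sin^2\varphi/K .
$$
Thus $g_k\ge(\beta_n^2\sin^2\varphi-4|\alpha_n\beta_n|)/K$. Summing over all pairs and blocks,
$$
G(z)\ge|\beta|^2\sin^2\varphi-4|\alpha||\beta| .
$$
Together with (14), this proves the lemma. $\square$

### C.2 Two Inequalities

The first inequality shows that a large total valley depth forces the vectors $x^i$ away from $z$.

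**Lemma 6.** Let $K\ge2$ and $|z|=1$, and let $s_1\le s_2$ be the two smallest of the numbers $|x^i|^2$. There are sets $P_i\subseteq\{1,\dots,d\}$ with $\sum_i|P_i|\le6d$ and
$$
\sum_i|(x^i-z)_{P_i}|^2\ge\sum_{r=1}^2\big(s_r+1-2\sqrt{s_r-G}\,\big).
$$

*Proof.* Let $I_k$ consist of two components with the smallest $S_{k-1}^i$, two with the smallest $S_k^i$, and, if $g_k>0$, the components $a,b$ of Lemma 3(a). Then $|I_k|\le6$. Put $P_i=\{k:i\in I_k\}$.

Let $\Delta_{k,r}\ge0$ be the $r$-th smallest $S_k^i$ minus the $r$-th smallest $S_{k-1}^i$, both taken over $i\in I_k$. For $r=1,2$, these order statistics agree with those over all components, so $\sum_k\Delta_{k,r}=s_r$. Lemma 3(a) gives $\Delta_{k,1},\Delta_{k,2}\ge g_k$. We also have
$$
\sum_{i\in I_k}(x_k^i)^2=\sum_r\Delta_{k,r},\qquad \sum_{i\in I_k}|x_k^i|\le\sum_r\sqrt{\Delta_{k,r}} . \tag{15}
$$
To see the inequality, write $|x_k^i|=(S_k^i-S_{k-1}^i)^{1/2}$. If two components are ordered oppositely at steps $k-1$ and $k$, exchange their values of $S_k$. The two new increments have the same sum as the old ones and lie between them. By concavity, the sum of their square roots does not decrease. Finitely many exchanges give the sorted matching.

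If $g_k>0$, the entries $x_k^a$ and $x_k^b$ have opposite signs and absolute values at least $\sqrt{g_k}$. Using (15) and $\sqrt\Delta-\sqrt g\le\sqrt{\Delta-g}$, we get in all cases
$$
\Big|\sum_{i\in I_k}x_k^i\Big|\le\sum_{i\in I_k}|x_k^i|-2\sqrt{g_k}\le\sum_{r\le2}\sqrt{\Delta_{k,r}-g_k}+\sum_{r\ge3}\sqrt{\Delta_{k,r}} .
$$
Now expand $\sum_{i\in I_k}(x_k^i-z_k)^2$ and apply this bound to the cross term. Each $r\ge3$ contributes $(\sqrt{\Delta_{k,r}}-|z_k|)^2\ge0$. Therefore
$$
\sum_{i\in I_k}(x_k^i-z_k)^2\ge\sum_{r=1}^2\Big(\Delta_{k,r}+z_k^2-2|z_k|\sqrt{\Delta_{k,r}-g_k}\Big).
$$
Summing over $k$ and applying the Cauchy–Schwarz inequality finishes the proof. $\square$

The second inequality limits how far a Cholesky factor can move a vector. Define $\tau(n)=2+\pi^{-1}\log(1+n)$. Its square is increasing and concave on $[0,\infty)$.

**Lemma 7.** Let $\|\log\Sigma\|\le\varepsilon$, let $A$ be the inverse Cholesky factor of $\Sigma$, and let $|z|=1$. The angle between $Az$ and $z$ is at most $\varepsilon\tau(d)$. For every set $P$ of coordinates,
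$$
|(Az-z)_P|\le\varepsilon e^{\varepsilon/2}\,\tau(|P|).
$$

*Proof.* Let $\mathcal T(X)_{jk}=\frac12(1+\operatorname{sgn}(j-k))X_{jk}$. We first show that, if $|P|=n\ge1$, the rows of $\mathcal T(X)$ indexed by $P$ form a matrix of norm at most $\tau(n)\|X\|$.

Put $\nu(k)=|\{j\in P:j<k\}|+|\{j\in P:j\le k\}|$. For $j\in P$ and every $k$, the integer $\nu(j)-\nu(k)$ has the sign of $j-k$ and absolute value below $2n$. Consider the odd kernel
$$
\chi(s)=2\sum_{l=1}^{2n-1}\sin ls+\sin2ns=(1-\cos2ns)\cot(s/2).
$$
It is nonnegative on $(0,\pi)$, so
$$
\frac1{2\pi}\int_{-\pi}^\pi|\chi|=\frac4\pi\sum_{\substack{l<2n\\ l\text{ odd}}}\frac1l\le\frac4\pi+\frac2\pi\log(2n).
$$
Let $U_s=\operatorname{diag}(e^{\iota\nu(k)s})$. On the rows in $P$, the matrix $(\operatorname{sgn}(j-k)X_{jk})$ agrees with
$$
\frac1{2\pi\iota}\int_{-\pi}^\pi\chi(s)\,U_sXU_s^*\,ds .
$$
The required norm is thus at most $\big(\frac12+\frac2\pi+\frac1\pi\log(2n)\big)\|X\|\le\tau(n)\|X\|$.

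Next let $A(s)$ be the inverse Cholesky factor of $\Sigma^s$, for $0\le s\le1$. Differentiating $A(s)^TA(s)=\Sigma^{-s}$ gives
$$
\dot AA^{-1}+(\dot AA^{-1})^T=X(s):=-Q(s)^T(\log\Sigma)\,Q(s),
$$
where $Q(s)=\Sigma^{-s/2}A(s)^{-1}$ is orthogonal. Hence $\|X(s)\|\le\varepsilon$. Since $\dot AA^{-1}$ is lower triangular, it equals $\mathcal T(X(s))$.

The curve $x(s)=A(s)z$ therefore satisfies $\dot x=\mathcal T(X(s))x$ and $|x|\le e^{\varepsilon/2}$. Its direction moves with speed at most $\varepsilon\tau(d)$, and $|\dot x_P|\le\varepsilon e^{\varepsilon/2}\tau(|P|)$. Integrating over $s$ proves both claims. $\square$

### C.3 Proof of Theorem 2

**Upper bounds.** Fix $\varphi'\in(\varphi,\pi/2)$. For all large $N$, uniformly in $K$, Lemma 4 applied to $\varphi'$ gives $\gamma>1/p$. An arbitrarily small perturbation makes the covariances generic and keeps $\gamma>1/p$. By Theorem 1(b),
$$
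\varepsilon_p(d,K)\le\frac{\pi\theta_K(\varphi')}{\log N}\qquad\text{whenever }d\ge2KN .
$$
For (a), take $N=\lfloor d/(2K)\rfloor$ and then let $\varphi'\downarrow\varphi$. By (3), the ratio $\theta_K(\varphi')/\theta_K(\varphi)$ tends to one uniformly in $K$. For (b), fix a large $N$, take $K=\lfloor d/(2N)\rfloor$, and use $\theta_K(\varphi')=O(K^{-1/2})$.

**Lower bounds.** Suppose a mixture of spread $\varepsilon$ has $\mathbb E_q|v|^p=\infty$. Then $\gamma\ge1/p$ by Theorem 1(a). Apply Lemma 6 at a unit vector $z$ attaining $\gamma$.

For $r=1,2$, we have $e^{-\varepsilon}\le s_r\le e^\varepsilon$ and $G\ge s_1/p\ge e^{-2\varepsilon}s_r/p$. Since $s_r+1\ge2\sqrt{s_r}$,
$$
\sum_i|(x^i-z)_{P_i}|^2\ge4e^{-\varepsilon/2}\Big(1-\sqrt{1-e^{-2\varepsilon}/p}\,\Big). \tag{16}
$$
Write $\theta=\theta_K(\varphi)$. As $\varepsilon\to0$, the right side of (16) tends to
$$
4(1-\cos\varphi)=4K\sin^2(\theta/2). \tag{17}
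$$

Suppose the lower bound in (a) fails. Then there are $\eta\in(0,1)$ and a sequence of such mixtures with $d/K\to\infty$ and $\varepsilon\le(1-\eta)\pi\theta/\log(d/K)$. In particular, $\varepsilon\to0$. After passing to a subsequence, either $K$ is constant or $K\to\infty$.

If $K$ is constant, Lemma 7 bounds the angle between $x^i$ and $z$ by $(1-\eta+o(1))\theta$. Also $|x^i|\to1$. The left side of (16) is then at most $4K\sin^2((1-\eta)\theta/2)+o(1)$, which contradicts (17).

If $K\to\infty$, Lemma 7 and the concavity of $\tau^2$ bound the left side of (16) by
$$
\varepsilon^2e^\varepsilon K\,\tau(6d/K)^2\le(1-\eta+o(1))^2K\theta^2 .
$$
By (3), $K\theta^2\to4(1-\cos\varphi)$. This again contradicts (17), and (a) follows.

For (b), note that $\tau(n)^2\le Cn$ for $n\ge1$, and that empty sets $P_i$ contribute nothing. By Lemma 7, the left side of (16) is at most $6C\varepsilon^2e^\varepsilon d$. For $\varepsilon\le1$, the right side is at least a positive constant depending only on $p$. Hence $\varepsilon\ge c_pd^{-1/2}$. $\square$

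### C.4 Proof of Corollary 2.2

For the lower bounds, multiply $z$ by the inverse Cholesky factor of $\Sigma_0$. This replaces $\Sigma_0$ by $I$ and preserves $\gamma$, by Lemma 3(b). The argument in C.3 used only $\gamma\ge1/p$, so it applies unchanged.

For the upper bounds, take covariances $\Sigma_i$ from C.3 with $\gamma>1/p$. Let $W_{jk}=j^{k-1}$, let $M_\eta=\operatorname{diag}(\eta,\dots,\eta^d)$, and put $B=WM_\eta$. Relative to $\Sigma_0=BB^T$, the covariances $B\Sigma_iB^T$ have the original spread.

For a permutation matrix $\Pi$, the leading principal minors of $\Pi W$ are nonzero Vandermonde determinants. So $\Pi W=LU$, with $L$ invertible lower triangular and $U$ unit upper triangular. Then
$$
\Pi B=(LM_\eta)(M_\eta^{-1}UM_\eta),\qquad M_\eta^{-1}UM_\eta\to I\quad(\eta\downarrow0).
$$
By Lemma 3(b), the valley index of the covariances $\Pi B\Sigma_iB^T\Pi^T$ tends to $\gamma$. For small $\eta$, it therefore exceeds $1/p$ in every order.

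An arbitrarily small further perturbation makes the covariances generic in all $d!$ orders. Theorem 1(b) then gives an infinite $p$-th moment for every logit in every order. $\square$
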